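# A SHORT PROOF OF THE GLOBAL OPTIMALITY CONDITIONS FOR SMOOTH MINIMIZATION WITH MIXED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar, Srisatkunarajah and Huy found a necessary condition for a point to minimize a twice continuously differentiable function over a product of intervals and two-point sets, given upper bounds for the diagonal of the Hessian on the enclosing box. We prove their theorem, at full strength, from one Taylor estimate and one supremum. The resulting inequality covers both kinds of variables, both endpoints and both signs of the bound at once. We also derive their sufficient condition, which assumes first-order sign conditions and a semidefinite shifted Hessian on the box, from a single identity.

**Keywords.** Global optimization, optimality conditions, mixed variables, box constraints, bivalent constraints.

**Mathematics Subject Classification.** 90C26, 90C30, 90C46.

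## 1. INTRODUCTION

This note concerns the problem

$$
(MP)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x_i\in[u_i,v_i],\ i\in I,\qquad x_i\in\{u_i,v_i\},\ i\in J.
$$

Here $I$ and $J$ are disjoint sets with union $\{1,\dots,n\}$, the bounds $u_i<v_i$ are real, and $f$ is twice continuously differentiable on a neighbourhood of the box $\prod_{i=1}^n[u_i,v_i]$. Either index set may be empty, so purely continuous and purely bivalent problems are included.

Beck and Teboulle [3] gave global optimality conditions for bivalent quadratic problems, obtaining a necessary condition by flipping one coordinate and a sufficient one by duality. Jeyakumar and Huy [4] treated differences of quadratic and convex functions under box or binary constraints. Jeyakumar, Srisatkunarajah and Huy [6] then gave a necessary condition and a sufficient condition for $(MP)$ itself. Later work includes conditions for polynomial problems [5] and for problems with additional inequality constraints [7].

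Our main purpose is to simplify the proof of the necessary condition [6, Theorem 2.1]. The original proof, which is the only one we know in this generality, reduces the problem to a scalar quadratic inequality. It then solves that inequality according to the position of the coordinate, the kind of variable and the sign of the curvature bound. There are three branches at each endpoint and one in the interior. The division by position persists in the related proofs of [7, Section 3].

We keep the idea, taken from [3,6], of moving one coordinate at a time. Our observation is that the piecewise coefficient in the condition is a supremum over feasible step sizes. Taking this supremum in the Taylor estimate produces the condition directly, and no quadratic inequality has to be solved. Taylor's theorem is the only result we use.

Section 2 contains this proof. In Section 3 we prove the sufficient condition [6, Theorem 3.1] and recover the other statements for which the case analysis of [6] was needed.

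## 2. NECESSARY CONDITIONS FOR GLOBAL OPTIMALITY

We first fix the notation, which follows [6]. Let $D$ be the feasible set of $(MP)$, let $\tilde D=\prod_{i=1}^n[u_i,v_i]$, and let $e_i$ be the $i$th unit vector. Given $\bar x\in D$ and $c_1,\dots,c_n\in\mathbb R$, write $g_i=(\nabla f(\bar x))_i$ and

$$
\tilde\chi_i=\begin{cases}-1&\text{if }\bar x_i=u_i,\\ +1&\text{if }\bar x_i=v_i,\\ g_i&\text{if }u_i<\bar x_i<v_i,\end{cases}
\qquad\qquad
\tilde c_i=\begin{cases}\max\{0,-c_i\}&\text{if }i\in I,\\ -c_i&\text{if }i\in J.\end{cases}
$$

**Theorem 2.1** ([6, Theorem 2.1]). *Assume that $\partial^2f(z)/\partial x_i^2\le c_i$ for all $z\in\tilde D$ and all $i$. Then every global minimizer $\bar x$ of $(MP)$ satisfies*

$$
[NC]\qquad \tfrac12\,\tilde c_i\,(v_i-u_i)+\tilde\chi_i\,g_i\le0,\qquad i=1,\dots,n.
$$

*Proof.* Fix $i$. Put $T=(0,1]$ if $i\in I$ and $T=\{1\}$ if $i\in J$, so that $\tilde c_i=\sup_{t\in T}(-c_it)$. Let $h$ be either of the numbers $u_i-\bar x_i$ and $v_i-\bar x_i$. For $t\in T$, the point $\bar x+the_i$ is feasible and the segment joining it to $\bar x$ lies in $\tilde D$. Minimality and Taylor's theorem give

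$$
0\le\frac{f(\bar x+the_i)-f(\bar x)}{t}\le g_ih+\tfrac12c_i\,t\,h^2 .
$$

Moving the last term to the left and taking the supremum over $t\in T$, we get

$$
\tfrac12\,\tilde c_i\,h^2\le g_ih. \tag{1}
$$

If $\bar x_i$ is an endpoint, the step to the other endpoint is $h=-\tilde\chi_i(v_i-u_i)$, and (1) divided by $v_i-u_i$ is $[NC]$. Otherwise $i\in I$, so $\tilde c_i\ge0$, and (1) holds for a positive and a negative $h$. This forces $g_i=0$ and then $\tilde c_i=0$, so both terms of $[NC]$ vanish. $\square$

**Example 2.1.** Take

$$
f(x)=x_1^2-x_1x_2-x_2^2-x_2^3,\qquad x_1\in[-1,1],\quad x_2\in\{0,1\}.
$$

The local minimizers are $(0,0)$ and $(\tfrac12,1)$, with gradients $(0,0)$ and $(0,-\tfrac{11}2)$. We may choose $c_1=2$ and $c_2=-2$, which give $\tilde c_1=0$ and $\tilde c_2=2$. At $(0,0)$ the left-hand sides of $[NC]$ are $0$ and $1$, so this point is not a global minimizer. At $(\tfrac12,1)$ they are $0$ and $-\tfrac92$, so $[NC]$ holds.

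**Remark 2.1.** The proof compares $\bar x$ only with feasible points that differ from it in one coordinate, and it uses the bound $c_i$ only on the corresponding segment. Thus $[NC]$ holds at every coordinate-wise minimizer, as is also implicit in [6]. Beck and Eldar [2] combine coordinate-wise minimality with a quadratic upper estimate in a similar way for sparsity constraints.

**Corollary 2.1.** *Let $f=p-r$, where $p$ and $r$ are twice continuously differentiable near $\tilde D$. Assume that $\partial^2p/\partial x_i^2\le c_i$ and $\partial^2r/\partial x_i^2\ge0$ on $\tilde D$ for all $i$. Then every global minimizer of $(MP)$ satisfies $[NC]$, and hence $\tilde\chi_ig_i\le0$ for $i\in I$.*

*Proof.* We have $\partial^2f/\partial x_i^2\le c_i$ on $\tilde D$, so Theorem 2.1 applies. For the last assertion, recall that $\tilde c_i\ge0$ when $i\in I$. $\square$

The necessary conditions in [6, Corollaries 2.1–2.6], including those for quadratic functions and for differences of convex functions, are special cases.

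## 3. SUFFICIENT CONDITIONS AND QUADRATIC UNDERESTIMATORS

In [6], the case analysis is used again to construct a quadratic underestimator, from which sufficiency is deduced. An identity can take its place. For $\bar x\in D$, put

$$
\lambda_i=-\frac{\tilde\chi_i\,g_i}{v_i-u_i},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n).
$$

We write $A\succeq0$ when the symmetric matrix $A$ is positive semidefinite.

**Lemma 3.1.** *Let $\bar x\in D$ satisfy $\tilde\chi_ig_i\le0$ for all $i\in I$. Then, for every $x\in\tilde D$ and every $i$,*

$$
g_i(x_i-\bar x_i)=\lambda_i\big[(x_i-\bar x_i)^2+(x_i-u_i)(v_i-x_i)\big]. \tag{2}
$$

*Proof.* If $\bar x_i$ is an endpoint, the bracket factors as $-\tilde\chi_i(v_i-u_i)(x_i-\bar x_i)$, and $\tilde\chi_i^2=1$. Otherwise $i\in I$ and the hypothesis reads $g_i^2\le0$, so $g_i=\lambda_i=0$. $\square$

**Remark 3.1.** The ideas behind (2) are known. The number $\lambda_i$ is the Lagrange multiplier of the constraint $(x_i-u_i)(x_i-v_i)\le0$, or of the corresponding equation when $i\in J$; see [3,7]. The same quadratic terms appear in the $\alpha$BB underestimators [1], and a form of the factorization occurs for quadratic problems in the proof of [7, Theorem 3.2].

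**Theorem 3.1** ([6, Theorem 3.1]). *Let $\bar x\in D$. Assume that $\tilde\chi_ig_i\le0$ for all $i\in I$ and that $\nabla^2f(z)+2\Lambda\succeq0$ for all $z\in\tilde D$. Then $\bar x$ is a global minimizer of $(MP)$.*

*Proof.* Let $x\in D$. By Taylor's theorem and (2), there is a point $z\in\tilde D$ with

$$
f(x)-f(\bar x)=\tfrac12(x-\bar x)^T\big(\nabla^2f(z)+2\Lambda\big)(x-\bar x)+\sum_{i=1}^n\lambda_i(x_i-u_i)(v_i-x_i).
$$

The quadratic form is nonnegative. A summand with $i\in I$ is a product of three nonnegative numbers, and a summand with $i\in J$ is zero. $\square$

**Example 3.1.** At the point $(\tfrac12,1)$ of Example 2.1 we have $g_1=0$ and $\Lambda=\operatorname{diag}(0,\tfrac{11}2)$. Hence

$$
\nabla^2f(z)+2\Lambda=\begin{pmatrix}2&-1\\-1&9-6z_2\end{pmatrix}.
$$

For $0\le z_2\le1$ this matrix has positive diagonal and determinant at least $5$. By Theorem 3.1, the point is a global minimizer.

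The underestimator of [6, Lemma 3.1] now follows from the theorem.

**Corollary 3.1.** *Let $\bar x\in D$ and $Q=\operatorname{diag}(q_1,\dots,q_n)$. Assume that $\nabla^2f(z)-Q\succeq0$ for all $z\in\tilde D$ and that $[NC]$ holds with $q_i$ in place of $c_i$. Then*

$$
\ell(x)=\nabla f(\bar x)^T(x-\bar x)+\tfrac12(x-\bar x)^TQ(x-\bar x)
$$

*satisfies $f(x)-f(\bar x)\ge\ell(x)\ge0$ for all $x\in D$.*

*Proof.* The first inequality follows from Taylor's theorem. For the second, $[NC]$ says that $\tilde q_i\le2\lambda_i$. Since $\tilde q_i\ge-q_i$ for all $i$, we have $Q+2\Lambda\succeq0$. Since $\tilde q_i\ge0$ for $i\in I$, we have $\tilde\chi_ig_i\le0$ for those $i$. As $\nabla\ell(\bar x)=\nabla f(\bar x)$, Theorem 3.1 applies to $\ell$ and gives $\ell(x)\ge\ell(\bar x)=0$. $\square$

Finally, let $f$ be quadratic with Hessian $A=\operatorname{diag}(a_{11},\dots,a_{nn})$. Theorem 2.1 and Corollary 3.1 with $Q=A$ show that $\bar x\in D$ is a global minimizer exactly when $[NC]$ holds with $c_i=a_{ii}$. This is the characterization in [6, Corollary 2.4].
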